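# Lower Bounds for Lot-sizing with Supplier Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the running time of lot-sizing with supplier selection must grow with the number of suppliers. With $t$ periods, uncapacitated production, and a fixed number $n\ge 3$ of suppliers with time-invariant capacities, $O(t^{n+2})$ operations suffice. We show that the Strong Exponential Time Hypothesis excludes time $O(t^{n-1-\delta})$ for every $\delta>0$. This holds even if only the demand varies over time and all suppliers charge the same price per unit of capacity. Under the same hypothesis, minimizing the weighted number of tardy jobs with $k\ge3$ distinct processing times, or $k\ge 3$ distinct weights, requires exponent at least $k-1$.

## 1 Introduction

Most polynomial algorithms for capacitated lot-sizing descend from Florian and Klein (1971). They count the full lots of each size produced since the stock was last zero, so each new capacity adds a dimension to the state space. We ask whether this growth can be avoided when the capacities belong to suppliers whose terms never change.

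We use the model of Klabjan (2008). Let $T=\{1,\dots,t\}$ be the periods and $N=\{1,\dots,n\}$ the suppliers. Lot-sizing with supplier selection (LSSS) is the problem

$$\min \sum_{i\in T}(h_is_i+fp_iy_i)+\sum_{i\in T}\sum_{j\in N}\big((p_i+c_{ji})w_{ji}+fs_{ji}z_{ji}\big)$$

$$\begin{aligned}
&s_{i-1}+x_i=d_i+s_i,\qquad x_i=\sum_{j\in N}w_{ji}\le C_iy_i && i\in T\\
&w_{ji}\le K_{ji}z_{ji} && i\in T,\ j\in N\\
&s_0=s_t=0,\qquad s,w\ge0,\qquad y,z\text{ binary.}
\end{aligned}$$

In period $i$ the demand is $d_i$, the lot is $x_i$, the closing stock is $s_i$, and supplier $j$ delivers $w_{ji}$. The unit costs of holding, producing and sourcing are $h_i,p_i,c_{ji}$. The fixed costs of producing and sourcing are $fp_i,fs_{ji}$. All data are nonnegative integers, and we write $D_i=d_1+\dots+d_i$. In all our results production is uncapacitated, meaning that $C_i$ is too large to restrict the lot.

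Klabjan gives a polynomial algorithm for the case $C_i=C$, $K_{ji}=K$, and presents an approximation scheme for the general case. He also shows that the case $K_{ji}=K_j$ is NP-hard. That proof uses one period and many suppliers. It therefore leaves room for a running time such as $2^nt^3$, especially when costs are time-invariant.

We rule this out under the Exponential Time Hypothesis (ETH), and find the exponent up to an additive constant under its strong form (SETH). Call an instance *uniform* if, for some number $M$,

$$K_{ji}=K_j,\qquad fs_{ji}=MK_j,\qquad h_i=1,\qquad p_i=fp_i=c_{ji}=0 .$$

Thus each supplier offers the same truck in every period, and all trucks cost the same per unit of capacity. Under SETH, uniform instances with a fixed number $n\ge3$ of suppliers cannot be solved in time $O(t^{n-1-\delta})$. The hard instances have positive demands and numbers of $O(\log t)$ bits. Our upper bound is $O(t^{n+2})$, so a gap of three in the exponent remains.

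Several upper bounds are known for related models. For production costs with $m$ time-invariant breakpoints, Koca *et al.* (2014) give an $O(t^{2m+3})$ algorithm. For piecewise linear costs, Ou (2017) obtains $O(t^{m+2}\log t)$ and Papadopoulos (2024) obtains $O(t^{m+2})$. Kulkarni and Bansal (2019) handle $n$ capacity modules in time $O(t^{2n+3})$, and Mehiri *et al.* (2026) identify further polynomial capacity profiles.

The closest lower bound we know is due to Heeger and Hermelin (2024). It concerns minimizing the weighted number of tardy jobs on one machine. For $J$ jobs with $k$ distinct processing times, or $k$ distinct weights, they prove W[1]-hardness and exclude time $J^{o(k/\log k)}$ under ETH. Hermelin *et al.* (2021) solve both cases in time $O(J^{k+1})$. The lower bound carries over to LSSS, but with time-varying fixed costs or capacities. Our instances need neither. We also improve the scheduling bound itself for both parameters: under ETH we remove the factor $\log k$, and under SETH we obtain exponent $k-1$.

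Our reductions start from the Subset Sum lower bound of Abboud *et al.* (2022). Like Heeger and Hermelin, we store counts in the digits of large numbers. The new ingredient is a demand pattern that forces one all-or-nothing decision across arbitrarily many periods.

Section 2 treats time-invariant capacities. Section 3 treats tardy jobs and the corresponding case of LSSS.

## 2 Suppliers with Time-invariant Capacities

We first record the upper bound. It combines the argument of Florian and Klein (1971) with window minima, as used by Ou (2017) and Papadopoulos (2024).

**Proposition 1.** *Let $k$ be fixed. If production is uncapacitated and the $K_{ji}$ take $k$ distinct values, then LSSS can be solved with $O(n^{k+1}t^{k+2})$ arithmetic operations.*

*Proof.* Let the values be $\kappa_1,\dots,\kappa_k$. Fix optimal $y,z$ and take an extreme optimal solution of the remaining linear program. Between consecutive times $u<v$ with zero stock, at most one delivery has $0<w_{ji}<K_{ji}$. Otherwise a small amount could be moved between two such deliveries in either direction.

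List the deliveries by period and then by supplier. Before the partial delivery, their running total is $D_u$ plus a sum of full loads. After it, the total is $D_v$ minus such a sum. Hence all running totals lie in

$$\Omega=\Big\{D_u+\sum_{l=1}^k a_l\kappa_l:\ 0\le u\le t,\ a_l\in\mathbb Z,\ |a_l|\le nt\Big\}.$$

Set $F_0(0)=0$ and $F_0=\infty$ elsewhere on $\Omega$. For period $i$, let $F^0=F_{i-1}$ and compute, for $j=1,\dots,n$,

$$F^j(X)=\min\Big\{F^{j-1}(X),\ fs_{ji}+\min_{X'\in\Omega\cap[X-K_{ji},X]}\big[F^{j-1}(X')+(p_i+c_{ji})(X-X')\big]\Big\}.$$

Then let $F_i(X)=h_i(X-D_i)+\min\{F_{i-1}(X),fp_i+F^n(X)\}$ for $X\ge D_i$, and $F_i(X)=\infty$ otherwise. The optimal value is $F_t(D_t)$. Once $\Omega$ is sorted, each of the $nt$ updates is a sliding-window minimum and takes $O(|\Omega|)=O(t(nt)^k)$ operations. □

A Subset Sum instance consists of positive integers $a_1,\dots,a_m\le b$ and asks whether some of them sum to $b$. Abboud *et al.* (2022) prove that, under SETH, for every $\varepsilon>0$ there is an $\eta>0$ such that Subset Sum has no $O(b^{1-\varepsilon}2^{\eta m})$ algorithm. We use this as follows.

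**Proposition 2.** *Let $\Pi_k$, $k\ge3$, be problems with a size parameter $t$. Suppose that, for each fixed $k$, Subset Sum reduces in time $t\log^{O(1)}t$ to $\Pi_k$ with $t=\Theta(mb^{1/(k-1)})$.*

*(a) Under SETH, $\Pi_k$ has no $O(t^{k-1-\delta})$ algorithm for any $k\ge3$ and $\delta>0$.*

*(b) Under ETH, there is a $c>0$ such that $\Pi_k$ has no $O(t^{ck})$ algorithm for any sufficiently large $k$.*

*Proof.* An $O(t^\gamma)$ algorithm with $\gamma>1$ solves Subset Sum in time $O(m^\gamma b^{\gamma/(k-1)})$. This proves (a), since we may assume $\delta<1$.

By Impagliazzo *et al.* (2001), ETH gives an $\eta>0$ such that 3-SAT with $v$ variables and clauses in total has no $O(2^{\eta v})$ algorithm. The textbook reduction to Subset Sum has $m=O(v)$ and $b\le2^{\mu v}$ for a constant $\mu$. Part (b) follows with $c=\eta/(2\mu)$. □

### 2.1 Demand Patterns with Two Cheapest Responses

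Fix $n\ge3$. We first work with small *nominal* capacities

$$\tau_1=4,\qquad\tau_2=7,\qquad\tau_3=9,\qquad \tau_j=2+\sum_{l<j}\tau_l\quad(j\ge4).$$

For $S\subseteq N$ let $\tau(S)=\sum_{j\in S}\tau_j$, and use the same notation for other vectors. The first three suppliers give the sums $0,4,7,9,11,13,16,20$. Each later capacity exceeds the sum of its predecessors, so $\tau(S)$ determines $S$.

**Definition 1.** *A gap is a pair $(S^-,S^+)$ of supplier sets such that $\tau(S^-)<\tau(S^+)$ and no $\tau(S)$ lies strictly between these values. Its width is $\tau(S^+)-\tau(S^-)$.*

*A block is a sequence of gaps $g_1\cdots g_{2\ell+1}$, $\ell\ge1$, whose heights*

$$\Delta_0=0,\qquad \Delta_r=\operatorname{width}(g_r)-\Delta_{r-1}$$

*satisfy $\Delta_1,\dots,\Delta_{2\ell}\in\{1,2\}$ and $\Delta_{2\ell+1}=0$.*

A block defines a sequence of *steps*. If $g_r=(S_r^-,S_r^+)$, then step $r$ has a period with nominal demand $\tau(S_r^-)+\Delta_{r-1}$. If $\Delta_r=1$, the step also has a second period, called a *rest*, with nominal demand 0.

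The *odd track* of the block selects $S_r^+$ for odd $r$ and $S_r^-$ for even $r$. The *even track* makes the opposite choices. Neither selects a supplier during a rest.

**Example.** The gaps with nominal sums $(7,9),(4,7),(7,9),(4,7),(7,9)$ form a block with heights $0,2,1,1,2,0$. Its two tracks hold the same total stock but use different suppliers.

| Period | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Nominal demand | 7 | 6 | 0 | 8 | 0 | 5 | 9 |
| Odd track, order | 9 | 4 | 0 | 9 | 0 | 4 | 9 |
| Odd track, stock | 2 | 0 | 0 | 1 | 1 | 0 | 0 |
| Even track, order | 7 | 7 | 0 | 7 | 0 | 7 | 7 |
| Even track, stock | 0 | 1 | 1 | 0 | 0 | 2 | 0 |

□

Consider a horizon made of several blocks, followed by one closing period $t$ with nominal demand 0. Let $\bar d_i$ be the nominal demands, and let $H$ be the sum of $2\ell$ over the blocks. For supplier sets $S_1,\dots,S_t$, define the nominal stocks

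$$\sigma_i=\sum_{l\le i}\big(\tau(S_l)-\bar d_l\big).$$

Call the sequence of sets *regular* if it follows a track in every block and $S_t=\emptyset$.

**Lemma 1.** *A regular sequence has $\sigma\ge0$, $\sigma_t=0$ and $\sum_i\sigma_i=H$. Every other sequence with $\sigma\ge0$ has $\sum_i\sigma_i\ge H+1$.*

*Proof.* If step $r$ starts with stock 0 and selects $S_r^+$, it ends with $\Delta_r$. If it starts with $\Delta_{r-1}$ and selects $S_r^-$, it ends with 0. A track entered with stock 0 alternates between these two cases and leaves the block with stock 0.

Group the first $2\ell$ steps into pairs $(1,2),\dots,(2\ell-1,2\ell)$. On a track, exactly one step of each pair holds stock. It holds two units for one period or one unit for two periods. This proves the first statement.

Now take any sequence with $\sigma\ge0$ and fix a block. Let $\lambda_r$ be the nominal stock at the end of step $r$, and let $H_r$ be the sum of $\sigma_i$ over the periods of that step. If a supplier is selected during the rest of step $r$, then $H_r\ge4$. Otherwise $H_r=2\lambda_r/\Delta_r$ for $1\le r\le2\ell$.

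Suppose step $r+1$ selects $S$ in its first period and nothing in its rest, if it has one. Then

$$\lambda_{r+1}-\lambda_r=\tau(S)-\tau(S_{r+1}^-)-\Delta_r .$$

Since $g_{r+1}$ is a gap of width $\Delta_r+\Delta_{r+1}$,

$$\lambda_{r+1}-\lambda_r\le-\Delta_r\qquad\text{or}\qquad\lambda_{r+1}-\lambda_r\ge\Delta_{r+1}.\tag{1}$$

In particular, $\lambda_r\ge\Delta_r$ or $\lambda_{r+1}\ge\Delta_{r+1}$. It follows that each pair has $H_r+H_{r+1}\ge2$. Equality requires that nothing is selected in its rests and that

$$(\lambda_r,\lambda_{r+1})\in\{(\Delta_r,0),\ (0,\Delta_{r+1})\}.\tag{2}$$

Summing over all pairs gives $\sum_i\sigma_i\ge H$.

Assume the sum equals $H$. Then (2) holds for every odd $r<2\ell$. Moreover, the last step of every block and the closing period end with stock 0. Hence every block starts with stock 0, and $S_t=\emptyset$.

For even $r$ with $2\le r<2\ell$, we now know that $\lambda_r\in\{0,\Delta_r\}$ and $\lambda_{r+1}\in\{0,\Delta_{r+1}\}$. Both $(0,0)$ and $(\Delta_r,\Delta_{r+1})$ violate (1), so (2) holds for these $r$ as well. The stocks in each block are therefore those of a track. Since $\tau(S)$ determines $S$, the sequence is regular. The second statement follows because $\sum_i\sigma_i$ is an integer. □

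### 2.2 Encoding a Number in a Block

Let $B\ge3$ be odd. The true capacity of supplier $j$ will be a large multiple of $\tau_j$ plus the perturbation

$$e_1=1,\qquad e_2=e_3=\frac{B+3}{2},\qquad e_j=B^{j-2}+\sum_{l<j}e_l\quad(j\ge4).$$

The *drift* of a gap is $e(S^+)-e(S^-)$. The *value* of a sequence $g_1g_2\cdots$ is the alternating sum $\sum_r(-1)^{r+1}\operatorname{drift}(g_r)$. For a block, this is the total perturbation delivered on the odd track minus that delivered on the even track.

**Lemma 2.** *For fixed $n\ge3$ and every integer $0\le a<B^{n-1}$, one can construct a block with value $a$ and $\Theta(B)$ gaps.*

*Proof.* We use the following gaps.

| Gap | $S^-$ | $S^+$ | Width | Drift |
|---|---|---|---|---|
| $\alpha$ | $\emptyset$ | $\{1\}$ | 4 | $1$ |
| $\beta$ | $\{1\}$ | $\{2\}$ | 3 | $(B+1)/2$ |
| $\zeta$ | $\{2\}$ | $\{3\}$ | 2 | $0$ |
| $\gamma_0$ | $\{3\}$ | $\{1,2\}$ | 2 | $1$ |
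| $\gamma_q$, $2\le q\le n-2$ | $\{1,\dots,q+1\}$ | $\{q+2\}$ | 2 | $B^q$ |

Let $U_1=\beta\alpha\beta\zeta$, and let $U_q=\gamma_q\zeta$ for $q\ne1$. Each $U_q$ has even length and value $B^q$. Entered at height 1, the sequence $U_1$ produces heights $2,2,1,1$. The other $U_q$, and also $\zeta\zeta$, produce heights $1,1$.

Write $a=\sum_{q=0}^{n-2}a^{(q)}B^q$ in base $B$. With exponents denoting repetition, take

$$\zeta\beta\ (\zeta\zeta)^B\ U_0^{a^{(0)}+1}\,U_1^{a^{(1)}+1}\,U_2^{a^{(2)}}\cdots U_{n-2}^{a^{(n-2)}}\ \zeta\beta\zeta ,$$

where the factors with $q\ge2$ are absent if $n=3$. The prefix $\zeta\beta$ produces heights $2,1$, the suffix $\zeta\beta\zeta$ produces $1,2,0$, and the total length is odd. So this is a block.

Every displayed factor starts at an odd position, so their values add. The prefix and suffix each contribute $-(B+1)/2$, and the middle contributes $a+B+1$. The total is $a$. □

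### 2.3 The Lower Bound

**Theorem 1.** *Fix $n\ge3$ and $\delta>0$. Under SETH, uniform LSSS with $n$ suppliers cannot be solved in time $O(t^{n-1-\delta})$. This holds even if all demands are positive, all data are $O(t^{2n+1})$, and a plan within a factor $1+t^{-n-3}$ of optimal suffices.*

*Under ETH, there is a $c>0$ such that time $O(t^{cn})$ is impossible for every sufficiently large fixed $n$.*

*Proof.* Given a Subset Sum instance, let $B$ be the least odd positive integer with $B^{n-1}>b$. Concatenate the blocks of Lemma 2 for $a_1,\dots,a_m$ and add the closing period. Then $t=\Theta(mB)$ and $B,H\le t$.

Let $E$ be the total perturbation delivered when every block follows its even track. If the blocks in $I\subseteq\{1,\dots,m\}$ follow their odd tracks instead, then

$$\sum_{i\in T}e(S_i)=E+\sum_{l\in I}a_l.\tag{3}$$

Define a uniform instance by

$$P=t\,e(N)+b,\qquad G=2tP,\qquad K_j=G\tau_j+e_j,\qquad M=G(t+1),$$

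$$d_i=\begin{cases}
1&\text{if period } i\text{ is a rest,}\\
G\bar d_i-1&\text{if period } i+1\text{ is a rest,}\\
E+b&\text{if } i=t,\\
G\bar d_i&\text{otherwise.}
\end{cases}$$

The first period of every step has $1\le\bar d_i\le\tau(N)$, and $E+b\le P<G$. Thus $1\le d_i\le K(N)$ for all $i$, and the instance is feasible.

Suppose the suppliers in $S_i$ deliver full loads in period $i$. The balance equations give

$$0\le s_i-G\sigma_i\le P\quad(i<t),\qquad s_t=G\sigma_t+\sum_{i\in T}e(S_i)-E-b.\tag{4}$$

Also $|s_t-G\sigma_t|\le P$. Since $P<G$ and the $\sigma_i$ are integers, this plan is feasible exactly when

$$\sigma\ge0,\qquad\sigma_t=0,\qquad\sum_{i\in T}e(S_i)=E+b.\tag{5}$$

Its cost is then $MD_t+\sum_is_i$. Put $Z=MD_t+GH+G/2$.

**Claim 1.** *If the Subset Sum instance has a solution, some full-load plan costs at most $Z$. Otherwise every plan costs at least $Z+G/2$.*

If $\sum_{l\in I}a_l=b$, take the regular sequence that uses the odd track exactly in the blocks of $I$. By Lemma 1 and (3), it satisfies (5). By (4), its holding cost is at most $GH+tP=GH+G/2$.

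Conversely, consider a plan of cost below $Z+G/2=MD_t+G(H+1)$. The capacity it pays for, $\sum_{i,j}K_jz_{ji}$, is an integer that is at least $D_t$. If it exceeded $D_t$, the cost would be at least $MD_t+M\ge Z+G/2$. So it equals $D_t$, and every selected supplier delivers a full load.

Hence (5) holds, and (4) gives $\sum_i\sigma_i<H+1$. By Lemma 1, the sequence of supplier sets is regular. Comparing (3) with (5) yields a solution of Subset Sum. This proves the claim.

It remains to bound the numbers. For fixed $n$ we have $e(N)=O(B^{n-2})$. Therefore $P=O(t^{n-1})$, $G=O(t^n)$, and $MK_j=O(t^{2n+1})$. Since $D_t=O(tG)$, we also have $Z/G=O(t^{n+2})$. For large $t$ it follows that

$$(1+t^{-n-3})Z<Z+G/2,$$

so the stated approximation distinguishes the two cases of Claim 1. The construction takes time $t\log^{O(1)}t$, and Proposition 2 applies with $k=n$. □

The theorem also limits approximation schemes, however much time they spend as a function of the number of suppliers.

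**Corollary 1.** *Under SETH, uniform LSSS has no $(1+\epsilon)$-approximation scheme with running time $f(n)L^c(1/\epsilon)^{1-\delta}$. Here $L$ is the input length, $f$ is any function, and $c,\delta>0$ are any constants.*

*Proof.* The instances above have $L=O(t\log t)$. Take $\epsilon=t^{-n-3}$, and fix $n$ so large that $c+1+(n+3)(1-\delta)\le n-2$. The scheme would run in time $O(t^{n-2})$, contradicting Theorem 1. □

## 3 Tardy Jobs and the Dual Dynamic Program

In the weighted tardy jobs problem, usually written $1\|\sum w_jU_j$, each of $J$ jobs has a processing time, a due date and a weight. They are scheduled on one machine so as to minimize the weight of the late jobs. A set of jobs can all be on time exactly when they are on time in order of due dates. This gives a standard correspondence with lot-sizing, in which late jobs play the role of orders.

**Theorem 2.** *Fix $k\ge3$ and $\delta>0$. Under SETH, the weighted tardy jobs problem has no $O(J^{k-1-\delta})$ algorithm in either of the following cases:*

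*(a) there are at most $k$ distinct processing times;*

*(b) there are at most $k$ distinct weights.*

*This holds even for numbers of $O(\log J)$ bits. Under ETH, there is a $c>0$ such that neither case has an $O(J^{ck})$ algorithm for any sufficiently large fixed $k$.*

### 3.1 Few Processing Times

*Proof of Theorem 2(a).* Take the instance of Theorem 1 with $n=k$. For every supplier $j$ and period $i$, create a job $(j,i)$ with

$$\text{processing time }K_j,\qquad\text{due date }iK(N)-D_i,\qquad\text{weight }(M+t-i+1)K_j .$$

The due dates are nonnegative and nondecreasing in $i$, because $d_i\le K(N)$.

Choose a set of jobs to give up, and let $Y_i$ be the total processing time of the chosen jobs from periods $1,\dots,i$. The other jobs can all be on time exactly when $Y_i\ge D_i$ for every $i$. The chosen jobs have weight

$$MY_t+\sum_iY_i=\sum_iD_i+\Big[MY_t+\sum_i(Y_i-D_i)\Big].$$

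If $Y_t=D_t$, the bracket is the cost of the corresponding full-load plan. If $Y_t>D_t$, it is at least $MD_t+M>Z$. By Claim 1, the minimum tardy weight is at most $\sum_iD_i+Z$ exactly when Subset Sum has a solution. There are $J=kt$ jobs, so Proposition 2 applies. □

### 3.2 Few Weights

Here the two tracks become two tilings of an interval. A *tile* is an interval $[u,v]$ with nonnegative integer endpoints. There are $k$ types of tile, with the following lengths and new perturbations.

| Type $j$ | 1 | 2 | 3 | $4\le j\le k$ |
|---|---|---|---|---|
| Length | 2 | 3 | 4 | 2 |
| Perturbation $e_j$ | 0 | $(B+1)/2$ | 1 | $B^{j-2}$ |

**Lemma 3.** *Fix $k\ge3$. For odd $B\ge3$ and $0\le a<B^{k-1}$, one can construct an upper and a lower tiling of the same interval, with $\Theta(B)$ tiles and no common interior endpoint. The total perturbation of the upper tiling exceeds that of the lower by $a$.*

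*Proof.* Build both rows from left to right. Write $j^+$ for appending a tile of type $j$ to the upper row, and $j^-$ for appending it to the lower row. Let

$$V_0=3^+1^-1^-,\qquad V_1=2^+3^-2^+1^-,\qquad V_q=(q+2)^+1^-\quad(2\le q\le k-2).$$

With $a^{(q)}$ the base-$B$ digits of $a$, perform

$$1^+2^-\ (1^+1^-)^B\ V_0^{a^{(0)}}\cdots V_{k-2}^{a^{(k-2)}}\ 2^+1^- .$$

Each $V_q$ adds $B^q$ to the difference of the perturbations. The remaining operations add 0 in total.

The *lead* is the length of the upper row minus that of the lower row. The first two operations give leads $2,-1$. Starting from $-1$, the sequence $V_0$ gives $3,1,-1$, and $V_1$ gives $2,-2,1,-1$. The other $V_q$, and $1^+1^-$, give $1,-1$. The last two operations give $2,0$.

Thus every tile after the first goes to the strictly shorter row, and the lead returns to 0 only at the end. If the rows had a common interior endpoint, the first row to reach it would stay there until the other arrived. The lead would then be 0, a contradiction. □

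The next lemma lets due dates enforce a tiling.

**Lemma 4.** *Let $[u_r,v_r]\subseteq[0,L]$, $r=1,\dots,R$, be tiles of total length at least $L$. Suppose that*

$$Q_r:=\sum_{l\le r}(v_l^2-u_l^2)\le v_r^2\qquad\text{for every } r.$$

*Then they tile $[0,L]$ in the given order.*

*Proof.* Let $L_r$ be the total length of the first $r$ tiles, with $L_0=Q_0=0$. The hypothesis says that $Q_{r-1}\le u_r^2$. Direct expansion gives

$$Q_r-L_r^2=Q_{r-1}-L_{r-1}^2+2(v_r-u_r)(u_r-L_{r-1}).\tag{6}$$

If $Q_{r-1}\ge L_{r-1}^2$, then $u_r\ge L_{r-1}$, and (6) gives $Q_r\ge L_r^2$. By induction these inequalities hold for all $r$. Hence

$$L^2\le L_R^2\le Q_R\le v_R^2\le L^2 .$$

Equality holds throughout, so every nonnegative increment in (6) is zero. Therefore $u_r=L_{r-1}$ for all $r$, and $L_R=L$. □

*Proof of Theorem 2(b).* Let $B$ be the least odd positive integer with $B^{k-1}>b$. Place the intervals of Lemma 3 for $a_1,\dots,a_m$ side by side, so that they cover $[0,L]$. A tiling of $[0,L]$ by the available tiles must use one whole row in each interval. Its total perturbation is $E+\sum_{l\in I}a_l$, where $E$ is the total over all lower rows and $I$ indexes the upper rows used.

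Let $G$ be $b+1$ plus the total perturbation of all tiles. For a tile $[u,v]$ of type $j$, create a job with

$$\text{processing time }G(v^2-u^2)+e_j,\qquad\text{due date }Gv^2+E+b,\qquad\text{weight }G(v-u)+e_j .$$

The weight depends only on the type. We show that on-time weight at least $GL+E+b$ is attainable exactly when Subset Sum has a solution.

A solution gives a tiling with total perturbation $E+b$. Schedule its jobs from left to right. The job of $[u,v]$ finishes by time $Gv^2+E+b$, and the total weight is $GL+E+b$.

Conversely, take on-time jobs of at least this weight, in order of completion. Their perturbations sum to less than $G$, so their tiles have total length at least $L$. Since $E+b<G$, their due dates imply $Q_r\le v_r^2$. By Lemma 4, they tile $[0,L]$.

The weight bound now makes their total perturbation at least $E+b$. The due date of the last job makes it at most $E+b$. Hence $\sum_{l\in I}a_l=b$.

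There are $J=\Theta(mB)$ jobs, and all numbers are polynomial in $J$ for fixed $k$. Proposition 2 completes the proof. □

### 3.3 Consequence for Lot-sizing with Time-varying Capacities

The approximation schemes of Van Hoesel and Wagelmans (2001) and Klabjan (2008) rest on a dual dynamic program, which maximizes the stock attainable within a budget. Suppose that the only costs are time-invariant supplier charges $fs_j$, while capacities may vary over time. For fixed $n$, only $O(t^n)$ budgets can occur, and each period offers $2^n$ choices. The dual program restricted to these budgets is therefore exact and takes $O(t^{n+1})$ operations. Under SETH, this exponent can be lowered by at most two.

**Corollary 2.** *Fix $n\ge3$ and $\delta>0$. Consider production uncapacitated LSSS with $n$ suppliers, $fs_{ji}=fs_j$, and all other costs zero. Demands and capacities may vary over time and may be zero. Under SETH, this problem has no $O(t^{n-1-\delta})$ algorithm.*

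*Proof.* Take the instance of Theorem 2(b) with $k=n$. Number its jobs by due dates $\theta_1\le\dots\le\theta_t$, and let $\pi_i$ be their processing times. Let $fs_j$ be the weight of type $j$. In period $i$, the supplier corresponding to the type of job $i$ has capacity $\pi_i$, and all others have capacity 0. Define the demands through

$$D_i=\max\Big\{0,\ \max_{l\le i}\big(\pi_1+\dots+\pi_l-\theta_l\big)\Big\}.$$

A set of orders supports a feasible plan exactly when its cumulative capacity is at least $D_i$ in every period $i$. Cumulative capacity is nonnegative and nondecreasing, so this holds exactly when the jobs of the remaining periods can all be on time. The two optimal values are therefore equal. □

## References

Abboud, A., Bringmann, K., Hermelin, D., and Shabtay, D. (2022). SETH-based lower bounds for Subset Sum and Bicriteria Path. *ACM Transactions on Algorithms*, **18**(1).

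Florian, M. and Klein, M. (1971). Deterministic production planning with concave costs and capacity constraints. *Management Science*, **18**, 12–20.

Heeger, K. and Hermelin, D. (2024). Minimizing the weighted number of tardy jobs is W[1]-hard. arXiv:2401.01740.

Hermelin, D., Karhi, S., Pinedo, M., and Shabtay, D. (2021). New algorithms for minimizing the weighted number of tardy jobs on a single machine. *Annals of Operations Research*, **298**, 271–287.

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, **63**, 512–530.

Klabjan, D. (2008). Algorithms for lot-sizing with supplier selection. Manuscript, Northwestern University.

Koca, E., Yaman, H., and Aktürk, M. S. (2014). Lot sizing with piecewise concave production costs. *INFORMS Journal on Computing*, **26**, 767–779.

Kulkarni, K. and Bansal, M. (2019). Multi-module capacitated lot-sizing problem, and its generalizations with two-echelons and piecewise concave production costs. Optimization Online, preprint 7294.

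Mehiri, E.-M., Absi, N., and Suzanne, E. (2026). Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559.

Ou, J. (2017). Improved exact algorithms to economic lot-sizing with piecewise linear production costs. *European Journal of Operational Research*, **256**, 777–784.

Papadopoulos, K. (2024). A novel exact algorithm for economic lot-sizing with piecewise linear production costs. arXiv:2403.16314.

Van Hoesel, C. and Wagelmans, A. (2001). Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems. *Mathematics of Operations Research*, **26**, 339–357.
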